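# Accelerating Sub-Sampled Newton's Method for Generalized Linear Models via Dual Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sub-sampled Newton iterations are needed to minimize an average of convex losses of linear predictions, when the bound may depend on neither the number of observations nor the dimension. For losses with Lipschitz second derivatives, accelerated sub-sampled cubic regularization takes $O(\epsilon^{-1/3})$ iterations, and optimal general-purpose second-order methods take $O(\epsilon^{-2/7})$. We show that $\tilde O(\epsilon^{-2/11})$ iterations suffice. The count is $\tilde O(\epsilon^{-1/4})$ for losses that are merely smooth, $\tilde O(\epsilon^{-1/2})$ for nonsmooth Lipschitz losses, and $\tilde O(\epsilon^{-1/7})$ for losses with Lipschitz third derivatives. With high probability, each iteration factorizes one sub-sampled matrix and makes logarithmically many passes over the data. All four exponents lie strictly below a lower bound for methods that see the components only near their query points. The algorithm uses no momentum. It keeps one damped dual variable per observation and samples the observations according to the resulting capped curvatures.

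## 1 Introduction

We study the convex program

$$
f^*:=\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{j=1}^n f_j(a_j^\top x)+\frac\lambda2\|x\|^2, \tag{1}
$$

where $a_j\in\mathbb R^d$ is an observation, $f_j:\mathbb R\to\mathbb R$ is a convex loss, and $\lambda\ge0$. When $n$ and $d$ are both large, a common approach is to compute gradients exactly and build the Newton matrix from a random subset of the observations.

Chen, Jiang, Lin and Zhang (2022) showed that this approach is compatible with acceleration. Their cubic regularization method handles general finite sums in $O(\epsilon^{-1/3})$ iterations with high probability. Its sample size grows to order $\epsilon^{-1}$ as the squared gradient norm approaches $\epsilon$. For convex components, it needs $O(\epsilon^{-5/6}\log\epsilon^{-1})$ iterations however poor the samples are.

They single out sums of the form (1), for which they use non-uniform sampling. In their analysis this structure reduces the sample size and leaves the iteration bound unchanged. This suggests the following question.

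> *Can the structure of (1) also reduce the number of sub-sampled Newton iterations, beyond what even exact derivatives of every order would allow?*

We show that it can. Suppose the $p$-th derivatives of the losses are Lipschitz. The table lists exponents of $1/\epsilon$, ignoring logarithms. The case $p=2$ is the smoothness assumption of Chen et al. (2022).

| | $p=0$ | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|---|
| Iterations, from earlier work (Section 1.2) | $2/3$ | $1/3$ | $2/7$ | $1/5$ |
| Lower bound for local methods (Theorem 6.1) | $2/3$ | $1/3$ | $2/9$ | $1/6$ |
| **Iterations, this paper (Theorem 4.4)** | **1/2** | **1/4** | **2/11** | **1/7** |
| Samples per iteration (Theorem 4.6) | $1$ | $1/2$ | $9/11$ | $6/7$ |

The iteration bounds hold for every realization of the samples. Poor samples only make the linear systems more expensive. For $p=2$, the total number of passes over the data is $\tilde O(\epsilon^{-2/11})$ with high probability and $\tilde O(\epsilon^{-5/11})$ always (Theorem 5.1).

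The method escapes the lower bound by treating each loss as a known function of one variable. It smooths that function and linearizes it at a point that may differ from $a_j^\top x$.

Our setting is narrower than that of Chen et al. (2022) in three respects. Every loss must be convex, the method is given smoothness and distance bounds, and univariate operations on a single loss are assumed exact.

### 1.1 Examples

The hinge loss $(1-t)_+$, the absolute deviation and the quantile loss have $p=0$. Thus the soft-margin support vector machine can be solved with $\tilde O(\epsilon^{-1/2})$ linear systems. The Huber loss and the squared hinge loss have $p=1$. Twice continuously differentiable convex cubic splines have $p=2$.

The logistic loss belongs to all four classes. It is also quasi-self-concordant, meaning that $|f_j'''|\le Mf_j''$ for a constant $M$. For such losses Theorem 4.4 additionally recovers the known bound $\tilde O(1+(MD)^{2/3})$, where $D$ bounds the initial distance to a solution.

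### 1.2 Related Works

For general convex functions with Lipschitz Hessians, Nesterov (2008) obtained $O(\epsilon^{-1/3})$ iterations and Monteiro and Svaiter (2013) obtained $\tilde O(\epsilon^{-2/7})$. Carmon et al. (2022) and Kovalev and Gasnikov (2022) removed the logarithm, matching the lower bound of Arjevani et al. (2019). Chen et al. (2026) give optimal bounds with inexact Hessians, including the exponent $1/5$ under a Lipschitz third derivative. For finite sums, Tsedenov and Kovalev (2026) use $O(n\log n+n^{6/7}\epsilon^{-2/7})$ component evaluations.

The closest earlier results for (1) come from ball acceleration. Carmon et al. (2020) minimize quasi-self-concordant functions with $\tilde O((MD)^{2/3})$ linear systems; see also Bach (2010) and Doikov (2023). Applied to smoothed losses, this gives the exponents $2/3$ and $1/3$ in the table. Karmarkar et al. (2026) obtain parallel depth $\tilde O(\epsilon^{-2/3})$ for the hard-margin problem, whose objective is a maximum and is not covered here. Liu et al. (2023) exploit the bounded Hessian trace to reach the exponent $1/3$ for least squares with gradients alone.

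Two other families give guarantees of a different kind. Interior-point methods depend logarithmically on $\epsilon$, but their iteration bounds grow like $\sqrt n$ or, for linear programs, $\sqrt d$ (Nesterov and Nemirovskii, 1994; Lee and Sidford, 2014). Variance-reduced methods make few passes when $n$ is large, but take long sequences of stochastic steps (Allen-Zhu, 2017).

Most ingredients of our algorithm are known. Its step linearizes the proximal method of multipliers (Rockafellar, 1976), as in regularized interior-point methods (Friedlander and Orban, 2012; Pougkakiotis and Gondzio, 2021). The smoothing is a univariate entropic barrier (Bubeck and Eldan, 2015), and its error bound is that of simulated annealing (Kalai and Vempala, 2006). Marteau-Ferey et al. (2019) combine sub-sampled Newton steps with a decreasing quadratic regularizer. Sampling by curvature appears in Xu et al. (2016).

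The analysis refines the classical fact that proximal steps decrease the residual (Brézis and Lions, 1978). Bounds on a Taylor remainder by a Bregman divergence also occur in recent finite-sum work surveyed by Avetisyan et al. (2026). Our contribution is the dimension-free estimate in Lemmas 4.1 and 4.2, together with the splitting of the losses in Lemma 2.3.

### 1.3 Notations and Organization

We write $\operatorname{avg}$ for $\frac1n\sum_{j=1}^n$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|s\|_H^2=s^\top Hs$. At a point of nondifferentiability, a first derivative means a subgradient. The notation $\tilde O$ hides logarithmic factors, and the dimension enters these only through the sample size.

Section 2 prepares the losses and the sampling, and Section 3 states the algorithm. Sections 4 and 5 bound its cost, and Section 6 proves the lower bound. The lemmas are proved in the appendix.

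## 2 Preliminaries

### 2.1 Assumptions

After rescaling the argument of each loss, we may assume $\|a_j\|=1$. A point $x$ is *$\epsilon$-optimal* if $f(x)-f^*\le\epsilon$.

**Assumption 2.1.** Each $f_j$ is convex, and (1) has a minimizer $x^*$ with $\|x^*-x_0\|\le D$. For some $p\in\{0,1,2,3\}$, each $f_j^{(p)}$ is Lipschitz with constant $L_{p,j}>0$. If $p\ge2$, each $f_j'$ is also Lipschitz, with constant $L_{1,j}$.

Set

$$
\bar L_p=\operatorname{avg}L_{p,j},\qquad Q=\max\{1,\ \bar L_pD^{p+1}/\epsilon\}.
$$

The constants $\bar L_1$ and $\bar L_2$ correspond to $\bar L$ and $\bar\rho$ in Chen et al. (2022).

A *pass* computes $a_j^\top w$ for all $j$ and a bounded number of vectors $w$, performs univariate operations for each $j$ separately, and forms a bounded number of averages. The univariate operations are integration and the solution of monotone equations. They involve one loss at a time, and we treat them as exact, as is customary for proximal maps.

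### 2.2 Splitting and Smoothing the Losses

We divide each loss into a part whose curvature changes slowly on a relative scale and a part that will be smoothed.

**Definition 2.2.** A *splitting of order* $P\ge1$ consists of convex functions $g_j,q_j:\mathbb R\to\mathbb R$ and numbers $\omega_j\ge0$, $\tau_j>0$ such that, with

$$
M=\frac{P^{3/2}}{2D},\qquad \ell_j=\frac{P^4\tau_j}{D^2}, \tag{2}
$$

the following hold.

- **(S1)** $g_j(t)+q_j(t)=f_j(t)+\frac{\omega_j}2(t-a_j^\top x_0)^2$, with $\operatorname{avg}\omega_j\le\epsilon/(2D^2)$ and $\operatorname{avg}\tau_j=\epsilon/8$.
- **(S2)** $q_j\in C^2$ and $q_j''(t')\le e^{M|t'-t|}q_j''(t)$ for all $t,t'$.
- **(S3)** Either $g_j'$ is $\ell_j$-Lipschitz, or $g_j$ is $\sqrt{\ell_j\tau_j}$-Lipschitz.

We write $q(x)=\operatorname{avg}q_j(a_j^\top x)+\frac\lambda2\|x\|^2$ and $\Lambda=\operatorname{avg}\sup_tq_j''(t)$.

**Lemma 2.3.** Under Assumption 2.1 there is an explicit splitting of order

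$$
P=\begin{cases}(8Q)^{1/2},&p=0,\\ (8Q)^{1/4},&p=1,\\ (4+2\log_2Q)^{2/3}\,Q^{2/(3p+5)},&p=2,3.\end{cases}
$$

It has $\Lambda=0$ if $p\le1$, and $\Lambda\le\bar L_1+\epsilon/(2D^2)$ if $p\ge2$.

If $g_j$ is affine, we absorb it into $q_j$ and set the quantities $y_j,v_j,h_j,\Delta y_j,\Delta z_j$ introduced below to zero. Otherwise, let $Y_j=(\inf g_j',\sup g_j')$. For $y\in Y_j$ define

$$
\zeta_j(y)=\frac{\int t\,e^{(yt-g_j(t))/\tau_j}\,dt}{\int e^{(yt-g_j(t))/\tau_j}\,dt}.
$$

This is a smooth substitute for the inverse of $g_j'$. For the hinge loss it equals $1-\tau_j/y-\tau_j/(1+y)$ on $(-1,0)$.

**Lemma 2.4.** The function $\zeta_j$ has the following properties.

(a) It is a smooth bijection from $Y_j$ onto $\mathbb R$, and $\zeta_j'\ge1/\ell_j$.

(b) If $z=\zeta_j(y)$, then $g_j(t)\ge g_j(z)+y(t-z)-\tau_j$ for all $t$.

(c) If $y,y+\Delta y\in Y_j$ and $\Delta z=\zeta_j(y+\Delta y)-\zeta_j(y)$, then

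$$
|\Delta z-\zeta_j'(y)\Delta y|\le\sqrt{\zeta_j'(y)/\tau_j}\;\Delta y\,\Delta z .
$$

### 2.3 Random Sampling

Our Newton matrices have the form

$$
H=\sigma I+\operatorname{avg}c_ja_ja_j^\top,\qquad \sigma>0,\quad c_j\ge0. \tag{3}
$$

Let $\bar c=\operatorname{avg}c_j$. Draw $j_1,\dots,j_m$ independently with probabilities $c_j/(n\bar c)$ and put

$$
\tilde H=\sigma I+\frac{\bar c}m\sum_{i=1}^m a_{j_i}a_{j_i}^\top . \tag{4}
$$

If $\bar c=0$, put $\tilde H=H$.

**Lemma 2.5.** If $\bar c/\sigma\le\chi$ and $m\ge35\chi\log(2d/\delta)$, then $\frac34H\preceq\tilde H\preceq\frac54H$ with probability at least $1-\delta$.

## 3 Sub-Sampled Newton's Method with Dual Damping

### 3.1 The Algorithm

The method maintains a point $x$, dual variables $y_j\in Y_j$, and a regularization parameter $\mu>0$. Its residuals are

$$
u=\mu(x-x_0)+\nabla q(x)+\operatorname{avg}y_ja_j,\qquad v_j=\zeta_j(y_j)-a_j^\top x .
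$$

Progress is measured by

$$
E=\frac{\|u\|^2}\mu+\operatorname{avg}\ell_jv_j^2 .
$$

**Constructing the Newton system.** Define the capped curvatures

$$
h_j=\frac1{\zeta_j'(y_j)+P/\ell_j}\le\frac{\ell_j}P .
$$

Let $H$ be the matrix (3), and let $r$ be the right-hand side, given by

$$
\sigma=\lambda+(1+P)\mu,\qquad c_j=h_j+q_j''(a_j^\top x),\qquad r=-u+\operatorname{avg}h_jv_ja_j . \tag{5}
$$

**Solving the Newton system.** An approximate solution is enough.

**Condition 3.1.** The direction $s$ satisfies $\|Hs-r\|^2\le\mu E/(8P)$.

Draw a fresh $\tilde H$ as in (4). Starting from $s=0$, repeat

$$
s\leftarrow s+\tilde H^{-1}(r-Hs) \tag{6}
$$

for $\lceil\log_9(8(\sigma+\bar c)/\mu)\rceil$ steps. If the result violates Condition 3.1, discard it and run conjugate gradients on $Hs=r$ from zero until the condition holds. A product with $H$ takes one pass, so $H$ is never formed.

**Taking the step.** For $\alpha\in[0,1]$, let $\Delta x=\alpha s$, and let $\Delta y_j$ solve

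$$
\Delta z_j+\frac P{\ell_j}\Delta y_j=\alpha(a_j^\top s-v_j),\qquad \Delta z_j:=\zeta_j(y_j+\Delta y_j)-\zeta_j(y_j). \tag{7}
$$

By Lemma 2.4(a), the solution exists, is unique, and is continuous in $\alpha$. The term $P\Delta y_j/\ell_j$ is the dual damping. Define

$$
\Phi(\alpha)=\mu\|\Delta x\|^2+\big(\nabla q(x+\Delta x)-\nabla q(x)\big)^\top\Delta x+\operatorname{avg}\Delta y_j\Delta z_j ,\qquad \bar\Phi=\frac{\mu D^2}{P^2}.
$$

Every term of $\Phi$ is nonnegative, and $\Phi(0)=0$. If $\Phi(1)\le\bar\Phi$, take $\alpha=1$. Otherwise, use bisection to find $\alpha\in(0,1)$ with $\bar\Phi/2\le\Phi(\alpha)\le\bar\Phi$.

> **Algorithm 1.**
>
> **Input:** $x_0$, $D$, $\epsilon$, a splitting of order $P$, and a sample size $m$.
>
> 1. Set $K=\lceil\log_2(P^2+3D\|\nabla f(x_0)\|/\epsilon)\rceil$ and $\mu=2^K\epsilon/(3D^2)$.
> 2. Set $x=x_0$ and $y_j=\zeta_j^{-1}(a_j^\top x_0)$.
> 3. Perform $K$ stages. In each stage, halve $\mu$ and then repeat the following *iteration* while $E>\mu D^2$:
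>    - compute a direction $s$ satisfying Condition 3.1;
>    - choose $\alpha$ as above;
>    - set $x\leftarrow x+\Delta x$ and $y_j\leftarrow y_j+\Delta y_j$.
>
> **Output:** $x$.

### 3.2 Overview of the Analysis

The proof has four steps.

1. Lemma 4.1 bounds the linearization error by $M\Phi(\alpha)$. This holds even when individual observations move far outside the range where their quadratic models are accurate.
2. Lemma 4.2 shows that every iteration reduces $E$ by at least $\mu D^2/(4P)$.
3. Lemma 4.3 shows that each stage starts with $E\le20\mu D^2$, and that the last stage ends at an $\epsilon$-optimal point.
4. Lemma 4.5 supplies the bounds on the work within an iteration.

The gain comes from the first step. Damping makes the linearization error of a dual variable at most $\frac12\sqrt{\ell_j/(P\tau_j)}\,\Delta y_j\Delta z_j$. The second step tolerates a coefficient of order $P^{3/2}/D$. Hence $P$ need only be the *fourth* root of $D^2\ell_j/\tau_j$.

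## 4 Iteration Complexity

In the first two lemmas, $\alpha$ is the chosen step size and $\Phi=\Phi(\alpha)$. A superscript $+$ denotes a value after the iteration.

**Lemma 4.1.** There is a vector $e$ with $\|e\|\le M\Phi+\alpha\|Hs-r\|$ such that

$$
u^+-u+P\mu\,\Delta x=-\alpha u+e,\qquad v_j^+-v_j+\frac P{\ell_j}\Delta y_j=-\alpha v_j .
$$

**Lemma 4.2.** Every iteration satisfies

$$
E^+\le E-\frac{\alpha E}{4P}-\frac{P\Phi}{2\alpha}.
$$

**Lemma 4.3.** The initial state satisfies $E\le\mu D^2$. Moreover, whenever $E\le\mu D^2$ and $\mu\ge\epsilon/(3D^2)$:

(a) $f(x)-f^*\le\frac32\mu D^2+\frac\epsilon2$;

(b) replacing $\mu$ by $\mu'=\mu/2$ gives a value $E'\le20\mu'D^2$.

**Theorem 4.4.** Given a splitting of order $P$, and for every realization of the samples, Algorithm 1 returns an $\epsilon$-optimal point after at most $80PK$ iterations. Under Assumption 2.1, with the splitting of Lemma 2.3, this number is

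$$
\tilde O(Q^{1/2}),\qquad\tilde O(Q^{1/4}),\qquad\tilde O(Q^{2/11}),\qquad\tilde O(Q^{1/7})
$$

for $p=0,1,2,3$, respectively.

*Proof.* An iteration is performed only if $E>\mu D^2$. If $\alpha=1$, Lemma 4.2 reduces $E$ by at least $E/(4P)>\mu D^2/(4P)$. If $\alpha<1$, then $\Phi\ge\bar\Phi/2$, and the reduction is at least $P\bar\Phi/4=\mu D^2/(4P)$.

By Lemma 4.3 and induction, each stage starts with $E\le20\mu D^2$. It therefore contains at most $80P$ iterations. At termination, $\mu=\epsilon/(3D^2)$ and $E\le\mu D^2$, so Lemma 4.3(a) gives $f(x)-f^*\le\epsilon$. The four rates follow from Lemma 2.3. ∎

To bound the cost of an iteration, assume $\Lambda<\infty$ and put

$$
\chi=P^2+\frac{3\Lambda D^2}{P\epsilon},\qquad \Gamma=2P^3+\frac{(\lambda+\Lambda)D^2}\epsilon .
$$

**Lemma 4.5.** In every iteration:

(a) $\bar c/\sigma\le\chi$ and $(\sigma+\bar c)/\mu\le3\Gamma$;

(b) Condition 3.1 holds whenever

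$$
\|s-H^{-1}r\|_H^2\le\frac\mu{8(\sigma+\bar c)}\,\|H^{-1}r\|_H^2;
$$

(c) the choice of $\alpha$ takes $O(\log\Gamma)$ evaluations of $\Phi$.

**Theorem 4.6.** Let $\delta_0\in(0,1)$, and run Algorithm 1 with

$$
m=\left\lceil35\chi\log\frac{2d(1+80PK)}{\delta_0}\right\rceil .
$$

With probability at least $1-\delta_0$, conjugate gradients are never called. In that case the algorithm factorizes at most $80PK$ sub-sampled matrices and makes $O(1+PK\log\Gamma)$ passes.

*Proof.* Condition on the history before an iteration. By Lemmas 2.5 and 4.5(a), the inequality $\frac34H\preceq\tilde H\preceq\frac54H$ fails with probability at most $\delta_0/(1+80PK)$. By Theorem 4.4 and a union bound, it holds in all iterations with probability at least $1-\delta_0$.

On this event, the eigenvalues of $I-H^{1/2}\tilde H^{-1}H^{1/2}$ lie in $[-\frac13,\frac15]$. Each step (6) therefore divides $\|s-H^{-1}r\|_H^2$ by at least $9$, and Lemma 4.5(b) gives Condition 3.1. Parts (a) and (c) bound the passes in an iteration by $O(\log\Gamma)$. ∎

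For $p\le1$ we have $\chi=P^2$. For $p\ge2$ we have $\chi=O(P^2+\bar L_1D^2/(P\epsilon))$. These give the sample sizes in the table of Section 1.

## 5 Worst-Case Complexity

The sampled indices may now be arbitrary, and $m$ may be any positive integer.

**Theorem 5.1.** For every realization of the samples, Algorithm 1 returns an $\epsilon$-optimal point within $O(1+PK\chi^{1/3}\log\Gamma)$ passes. For fixed problem constants, this is $\tilde O(\epsilon^{-5/12})$ when $p=1$ and $\tilde O(\epsilon^{-5/11})$ when $p=2$.

*Proof.* Only the conjugate gradient steps remain to be counted. We use the outlier argument of Axelsson and Lindskog (1986).

Since $\operatorname{tr}(H-\sigma I)\le\chi\sigma$, at most $\chi^{1/3}$ eigenvalues of $H$ exceed $\sigma(1+\chi^{2/3})$. Take the product of the factors $1-t/\nu$ over these eigenvalues $\nu$. It vanishes at each of them and has absolute value at most one on $[\sigma,\sigma(1+\chi^{2/3})]$.

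Multiply this product by the Chebyshev polynomial of degree $k$ for that interval, normalized to equal one at zero. On the spectrum of $H$, the result is bounded by $2\exp(-k/\sqrt{1+\chi^{2/3}})$. Conjugate gradients minimize the $H$-norm of the error over polynomials of a given degree that equal one at zero. They therefore meet the requirement of Lemma 4.5(b) in $O(\chi^{1/3}\log\Gamma)$ steps.

The bound follows from Theorem 4.4. The two exponents are $\frac14+\frac16=\frac5{12}$ and $\frac2{11}+\frac3{11}=\frac5{11}$. ∎

## 6 A Lower Bound for Local Methods

Call a method *local* if it learns about the problem only through queries of the following kind. At a point $x$, it receives the germ at $x$ of every component $x'\mapsto f_j(a_j^\top x')$, and hence all existing derivatives of all components. Gradient, Newton and tensor methods are local. So is cubic regularization with uniform or non-uniform sub-sampling.

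The next bound adapts the standard chain construction (Woodworth and Srebro, 2016; Arjevani et al., 2019). We include it to show that the rates in Theorem 4.4 require more than local information.

**Theorem 6.1.** Fix $p\in\{0,1,2,3\}$, an integer $T\ge1$, and $L,D,R>0$. Let $n=T+1$, and let $d$ be sufficiently large in terms of these quantities. Consider a possibly randomized local method that makes $T$ queries, with all queries and the output of norm at most $R$. There is an instance satisfying Assumption 2.1, with $\lambda=0$, $x_0=0$ and $\bar L_p\le L$, on which

$$
f(x_{\rm out})-f^*\ge\frac{LD^{p+1}}{(p+1)!\,(2n)^{3(p+1)/2}}
$$

with probability at least $1/2$. For deterministic methods, the restriction on norms is unnecessary.

*Proof.* Put $w=D/(4n^{3/2})$. Choose a convex function $\varphi$ with $1$-Lipschitz $p$-th derivative that equals $(t-w)_+^{p+1}/(p+1)!$ for $t\le4w$. For $p\ge1$, continue it beyond $4w$ with bounded second derivative. Given orthonormal vectors $b_1,\dots,b_n$, let

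$$
t_1(x)=4nw-b_1^\top x,\qquad t_j(x)=(b_{j-1}-b_j)^\top x\quad(j\ge2),
$$

and set $f(x)=2^{-(p+1)/2}L\operatorname{avg}\varphi(t_j(x))$.

Then $\bar L_p\le L$, and $f$ attains its minimum $0$ at $4nw\sum_jb_j$, which has norm $D$. If $|b_n^\top x|<w/2$, then $\operatorname{avg}t_j(x)\ge3w$. Jensen's inequality then gives $f(x)\ge2^{-(p+1)/2}L\varphi(3w)$, which is the claimed bound.

Draw the orthonormal frame uniformly at random. Simulate the method by answering its $k$-th query $x_k$ truthfully for the components $j\le k$, and with the zero germ for $j>k$. Call the output $x_n$. Then $x_k$ depends only on $b_1,\dots,b_{k-1}$ and the method's random seed. Hence $\mathbb E(b_j^\top x_k)^2\le R^2/(d-n)$ for $j\ge k$.

For large $d$, Markov's inequality and a union bound show that, with probability at least $1/2$, we have $|b_j^\top x_k|<w/2$ for all $j\ge k$. On this event $t_j(x_k)<w$ for all $j>k$, so every simulated answer is correct. Also $|b_n^\top x_n|<w/2$. Averaging over frames yields a fixed instance.

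For a deterministic method, choose $b_k$ orthogonal to $x_1,\dots,x_k$ and $b_1,\dots,b_{k-1}$ instead. ∎

## 7 Concluding Remarks

For convex generalized linear models, the structure that permits non-uniform sampling also reduces the number of Newton iterations. Under a Lipschitz Hessian, the error after $T$ iterations can be made $\tilde O(T^{-11/2})$, while local methods are limited to $\Omega(T^{-9/2})$.

We have not shown that our exponents are optimal among methods that solve weighted least-squares systems, and we have not tested the algorithm numerically. Convex sums of nonconvex losses remain open, since our proof needs each product $\Delta y_j\Delta z_j$ to be nonnegative.

## A Proofs in Section 2

**Proof of Lemma 2.3.** In all cases take $\tau_j=\epsilon L_{p,j}/(8\bar L_p)$.

For $p\le1$, take $g_j=f_j$, $q_j=0$ and $\omega_j=0$. If $p=0$, then $\sqrt{\ell_j\tau_j}=8Q\tau_j/D\ge L_{0,j}$. If $p=1$, then $\ell_j=8Q\tau_j/D^2\ge L_{1,j}$. This gives (S3), and the other conditions are immediate.

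For $p\in\{2,3\}$, put

$$
\beta=2+\log_2Q,\qquad M_0=Q^{3/(3p+5)}/D,\qquad \kappa_j=L_{p,j}M_0^{1-p}.
$$

Then $M=\beta M_0$, and $\bar\kappa=\operatorname{avg}\kappa_j$ satisfies

$$
\bar\kappa D^2/\epsilon\le Q^{8/(3p+5)}\le\min\{Q,\ P^4/8\}. \tag{8}
$$

We claim that, almost everywhere,

$$
|f_j'''|\le M_0(f_j''+\kappa_j). \tag{9}
$$

For $p=2$ this follows from $|f_j'''|\le L_{2,j}=M_0\kappa_j$. For $p=3$, the function $f_j''$ is nonnegative and has an $L_{3,j}$-Lipschitz derivative. Hence $|f_j'''|\le\sqrt{2L_{3,j}f_j''}\le M_0f_j''+L_{3,j}/(2M_0)$, which gives (9).

Fix $j$, write $\kappa=\kappa_j$, and define

$$
\Theta(h)=\begin{cases}\dfrac{2\kappa}\beta\left(\dfrac{h+\kappa}{2\kappa}\right)^{\beta},&0\le h\le\kappa,\\[2mm] \dfrac{2\kappa}\beta+h-\kappa,&h\ge\kappa.\end{cases}
$$

This function is positive and continuously differentiable. It satisfies $0\le\Theta'\le1$ and $(h+\kappa)\Theta'(h)\le\beta\Theta(h)$. Choose $q_j$ with $q_j''=\Theta(f_j'')$, set $\omega_j=\Theta(0)$, and define $g_j$ by the identity in (S1).

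Since $\omega_j\le2^{-\beta}\kappa_j=\kappa_j/(4Q)$, inequality (8) gives (S1). By (9), $|(\log q_j'')'|\le\beta M_0=M$ almost everywhere, which gives (S2). Finally,

$$
g_j''=\int_0^{f_j''}(1-\Theta'(h))\,dh\in[0,\kappa_j],
$$

and $\ell_j=P^4\epsilon\kappa_j/(8\bar\kappa D^2)\ge\kappa_j$ by (8). Thus $g_j$ is convex and satisfies (S3). The bound on $\Lambda$ follows from $q_j''\le f_j''+\omega_j$. ∎

**Proof of Lemma 2.4.** Drop the index $j$. For $y\in Y$, the convex function $V(t)=g(t)-yt$ grows at least linearly in both directions. Let $Z(y)=\int e^{-V/\tau}$, and let $X$ have density $e^{-V/\tau}/Z(y)$. Differentiating under the integral gives

$$
\zeta=\tau(\log Z)'=\mathbb EX,\qquad \zeta'=\frac{\operatorname{Var}X}\tau,\qquad \zeta''=\frac{\mathbb E(X-\zeta)^3}{\tau^2}.
$$

Integration by parts gives, for every $t$,

$$
\mathbb EV'(X)=0,\qquad \mathbb E[V'(X)(X-t)]=\tau. \tag{10}
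$$

(a) By (10), $\operatorname{Cov}(g'(X),X)=\tau$. If $g'$ is $\ell$-Lipschitz, this covariance is at most $\ell\operatorname{Var}X$. If $|g'|\le\sqrt{\ell\tau}$, it is at most $\sqrt{\ell\tau\operatorname{Var}X}$. In either case $\zeta'\ge1/\ell$.

If $\sup Y=\infty$, it follows that $\zeta$ is unbounded above. If $\bar y=\sup Y$ is finite, then $\bar yt-g(t)$ is nondecreasing. Fatou's lemma gives $Z(y)\to\infty$ as $y\uparrow\bar y$, so $\zeta=\tau(\log Z)'$ is again unbounded above. The lower endpoint is symmetric.

(b) Jensen's inequality, convexity and (10) give

$$
V(z)\le\mathbb EV(X)\le V(t)+\mathbb E[V'(X)(X-t)]=V(t)+\tau .
$$

(c) Bubeck and Eldan (2015) prove that every real log-concave random variable satisfies $|\mathbb E(X-\mathbb EX)^3|\le2(\operatorname{Var}X)^{3/2}$. Hence $|\zeta''|\le2\tau^{-1/2}(\zeta')^{3/2}$, so $(\zeta')^{-1/2}$ is $\tau^{-1/2}$-Lipschitz.

Assume $\Delta y\ne0$, and put $\theta=\sqrt{\zeta'(y)/\tau}\,|\Delta y|$ and $S=\Delta z/\Delta y>0$. For $t\in[0,1]$, we have $\zeta'(y+t\Delta y)\ge\zeta'(y)/(1+t\theta)^2$. If $\theta<1$, we also have $\zeta'(y+t\Delta y)\le\zeta'(y)/(1-t\theta)^2$. Integrating over $t$ gives

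$$
1-\theta\le\zeta'(y)/S\le1+\theta,
$$

where the left inequality is trivial if $\theta\ge1$. Therefore $|\Delta z-\zeta'(y)\Delta y|\le\theta|\Delta z|$, which is the claim. ∎

**Proof of Lemma 2.5.** We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $d\times d$ matrices $Z_i$ with $\|Z_i\|\le B$ and $\|\sum_i\mathbb EZ_i^2\|\le V$, it states that

$$
\operatorname{Prob}\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2V+2Bt/3}\Big).
$$

Let $X_i=\bar c\,H^{-1/2}a_{j_i}a_{j_i}^\top H^{-1/2}$. Then $0\preceq X_i\preceq\chi I$ and $\mathbb EX_i\preceq I$. Apply the inequality to $Z_i=X_i-\mathbb EX_i$, with $B=\chi$, $V=m\chi$ and $t=m/4$. It shows that $\|H^{-1/2}(\tilde H-H)H^{-1/2}\|\ge1/4$ has probability at most $2d\exp(-3m/(104\chi))\le\delta$. ∎

## B Proofs in Section 4

**Proof of Lemma 4.1.** Since $v_j^+-v_j=\Delta z_j-\alpha a_j^\top s$, the second identity is (7). For the first, define the remainders

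$$
e_j=\Delta y_j-\alpha h_j(a_j^\top s-v_j),\qquad e_q=\nabla q(x+\Delta x)-\nabla q(x)-\nabla^2q(x)\Delta x .
$$

Using (5), we obtain

$$
\begin{aligned}
u^+-u+P\mu\Delta x&=\alpha Hs-\alpha\operatorname{avg}h_jv_ja_j+e_q+\operatorname{avg}e_ja_j\\
&=-\alpha u+\alpha(Hs-r)+e_q+\operatorname{avg}e_ja_j .
\end{aligned}
$$

Let $e$ be the sum of the last three terms.

By (7) and the definition of $h_j$, we have $e_j=h_j(\zeta_j'(y_j)\Delta y_j-\Delta z_j)$. Lemma 2.4(c), the arithmetic–geometric mean inequality and (2) give

$$
|e_j|\le\frac{\sqrt{\zeta_j'(y_j)/\tau_j}}{\zeta_j'(y_j)+P/\ell_j}\,\Delta y_j\Delta z_j\le\frac12\sqrt{\frac{\ell_j}{P\tau_j}}\,\Delta y_j\Delta z_j=M\Delta y_j\Delta z_j . \tag{11}
$$

Next fix $j$, and put $t=a_j^\top x$, $\Delta t=a_j^\top\Delta x$ and $\theta=M|\Delta t|$. Suppose $\Delta t\ne0$ and $q_j''(t)>0$. By (S2), the slope $S=(q_j'(t+\Delta t)-q_j'(t))/\Delta t$ satisfies

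$$
\frac1{1+\theta}\le\frac{1-e^{-\theta}}\theta\le\frac S{q_j''(t)}\le\frac{e^\theta-1}\theta .
$$

The last expression is at most $1/(1-\theta)$ when $\theta<1$. Hence $|q_j''(t)/S-1|\le\theta$ for every $\theta$, that is,

$$
|q_j'(t+\Delta t)-q_j'(t)-q_j''(t)\Delta t|\le M\big(q_j'(t+\Delta t)-q_j'(t)\big)\Delta t . \tag{12}
$$

This also holds if $\Delta t=0$. It holds if $q_j''(t)=0$ as well, because (S2) then makes $q_j$ affine.

The quadratic term of $q$ contributes no remainder. Averaging (11) and (12), and using $\|a_j\|=1$, gives $\|e_q+\operatorname{avg}e_ja_j\|\le M\Phi$. ∎

**Proof of Lemma 4.2.** Equip $\mathbb R^d\times\mathbb R^n$ with the inner product

$$
\langle(u,v),(u',v')\rangle=\frac{u^\top u'}\mu+\operatorname{avg}\ell_jv_jv_j'
$$

and its norm $|\cdot|$. Put

$$
U=(u,v),\qquad \Delta U=U^+-U,\qquad W=\big(\mu\Delta x,(\Delta y_j/\ell_j)_j\big),\qquad N=(e,0).
$$

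Then $E=|U|^2$, and Lemma 4.1 reads

$$
\alpha U=N-\Delta U-PW. \tag{13}
$$

In $\langle\Delta U,W\rangle$, the two terms $\pm\operatorname{avg}\Delta y_j\,a_j^\top\Delta x$ cancel. Also, $\Delta y_j\Delta z_j\ge\Delta y_j^2/\ell_j$ by Lemma 2.4(a). Therefore

$$
\langle\Delta U,W\rangle=\Phi,\qquad |W|^2\le\Phi. \tag{14}
$$

Using (13), (14) and $\alpha\le1$, we get

$$
\begin{aligned}
\alpha(E^+-E)&=2\langle\alpha U,\Delta U\rangle+\alpha|\Delta U|^2\\
&\le2\langle N,\Delta U\rangle-|\Delta U|^2-2P\Phi\\
&=|N|^2-|N-\Delta U|^2-2P\Phi .
\end{aligned} \tag{15}
$$

By (13), (14) and the Cauchy–Schwarz inequality,

$$
\alpha^2E\le(1+P)\big(|N-\Delta U|^2+P|W|^2\big)\le2P\big(|N-\Delta U|^2+P\Phi\big). \tag{16}
$$

Finally, Lemma 4.1, Condition 3.1 and $\Phi\le\mu D^2/P^2$ give

$$
|N|^2\le\frac{2M^2\Phi^2}\mu+\frac{2\alpha^2\|Hs-r\|^2}\mu\le\frac{P\Phi}2+\frac{\alpha^2E}{4P}. \tag{17}
$$

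Substituting (16) and (17) into (15) yields $\alpha(E^+-E)\le-\alpha^2E/(4P)-P\Phi/2$. ∎

**Proof of Lemma 4.3.** Initially $v=0$. Put $t=a_j^\top x_0$. If $g_j'$ is $\ell_j$-Lipschitz, comparing Lemma 2.4(b) with the quadratic upper bound on $g_j$ at $t$ gives $|y_j-g_j'(t)|\le\sqrt{2\ell_j\tau_j}$. In the other case of (S3), both $|y_j|$ and $|g_j'(t)|$ are at most $\sqrt{\ell_j\tau_j}$. Hence (S1) and (2) give

$$
\|u\|\le\|\nabla f(x_0)\|+2\operatorname{avg}\sqrt{\ell_j\tau_j}=\|\nabla f(x_0)\|+\frac{P^2\epsilon}{4D}\le\mu D .
$$

So $E\le\mu D^2$ initially.

Now consider any state. Put $t=a_j^\top x$, $t^*=a_j^\top x^*$, $z=t+v_j$ and $\hat y=\zeta_j^{-1}(t)$. Two applications of Lemma 2.4(b) give

$$
g_j(t^*)\ge g_j(z)+y_j(t^*-z)-\tau_j,\qquad g_j(z)\ge g_j(t)+\hat yv_j-\tau_j .
$$

Since $|\hat y-y_j|\le\ell_j|v_j|$, their sum implies

$$
g_j(t)-g_j(t^*)\le y_j(t-t^*)+\ell_jv_j^2+2\tau_j .
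$$

Average over $j$ and add the convexity inequality for $q$. The average of the quadratic terms in (S1) is nonnegative at $x$ and at most $\epsilon/4$ at $x^*$. Thus

$$
f(x)-f^*\le\big(u-\mu(x-x_0)\big)^\top(x-x^*)+\operatorname{avg}\ell_jv_j^2+\frac\epsilon2 .
$$

We also have

$$
u^\top(x-x^*)\le\frac{\|u\|^2}{2\mu}+\frac\mu2\|x-x^*\|^2,\qquad 2(x-x_0)^\top(x-x^*)\ge\|x-x_0\|^2+\|x-x^*\|^2-D^2 .
$$

Consequently,

$$
f(x)-f^*+\frac\mu2\|x-x_0\|^2\le\frac{\mu D^2}2+E+\frac\epsilon2 .
$$

Under the hypotheses, this proves (a) and shows that $\|x-x_0\|^2\le6D^2$.

Halving $\mu$ changes $u$ to $u-\mu'(x-x_0)$ and leaves $v$ unchanged. By the triangle inequality,

$$
\sqrt{E'}\le\sqrt{2E}+\sqrt{\mu'}\,\|x-x_0\|\le(2+\sqrt6)\sqrt{\mu'}\,D .
$$

Since $(2+\sqrt6)^2<20$, part (b) follows. ∎

**Proof of Lemma 4.5.** (a) Throughout the algorithm, $\mu\ge\epsilon/(3D^2)$. Hence $\bar\ell:=\operatorname{avg}\ell_j\le\frac38P^4\mu$. Both claims follow from $\bar c\le\bar\ell/P+\Lambda$ and $P\mu\le\sigma\le\lambda+2P\mu$.

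(b) For any $w$, the Cauchy–Schwarz inequality gives

$$
r^\top w\le\Big(\frac{\|u\|^2}\sigma+\operatorname{avg}h_jv_j^2\Big)^{1/2}\|w\|_H\le\sqrt{E/P}\,\|w\|_H .
$$

Thus $\|H^{-1}r\|_H^2\le E/P$. The claim follows from $\|Hs-r\|^2\le(\sigma+\bar c)\|s-H^{-1}r\|_H^2$.

(c) The bound just proved and Condition 3.1 give

$$
\|s\|_H\le\sqrt{E/P}+\|Hs-r\|/\sqrt\sigma\le2\sqrt{E/P}.
$$

By Lemmas 4.2 and 4.3, $E\le20\mu D^2$ in every iteration, so $\|s\|^2\le80D^2/P^2$.

Let $\xi_j=a_j^\top s-v_j$. The two terms on the left of (7) move in the same direction as $\alpha$ varies. Therefore $\Delta z_j$ is $|\xi_j|$-Lipschitz in $\alpha$, and $\Delta y_j$ is $(\ell_j|\xi_j|/P)$-Lipschitz. Both vanish at $\alpha=0$. It follows that $\Phi$ is Lipschitz on $[0,1]$ with constant at most

$$
2(\mu+\lambda+\Lambda)\|s\|^2+\frac2P\operatorname{avg}\ell_j\xi_j^2\le2\Big(\mu+\lambda+\Lambda+\frac{2\bar\ell}P\Big)\|s\|^2+\frac{4E}P=O(\Gamma\bar\Phi).
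$$

Until bisection stops, the values of $\Phi$ at the endpoints of its interval differ by more than $\bar\Phi/2$. The interval thus has length $\Omega(1/\Gamma)$, so there are $O(\log\Gamma)$ bisection steps. ∎
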